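# One Entry of a Local Hypergraph Diffusion Can Cost Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion methods for semi-supervised learning give each node a score in $[0,1]$. For PageRank on a graph, one score can be estimated to constant additive accuracy from $O(1)$ labels, however large the seed set $R$ is. We ask whether this remains true for the local hypergraph quadratic diffusion of Liu, Veldt, Song, Li, and Gleich, whose solver takes time proportional to $\mathrm{vol}(R)$.

Let $\zeta\ge3$ bound the hyperedge size, let $\delta\ge1$ be the threshold of the splitting function, and let the locality parameter $\gamma$ be below an absolute constant. If $\delta\ge10\zeta/\sqrt\gamma$, the diffusion is uniformly close to PageRank on the star expansion, and $O(1)$ labels suffice. If $\delta\le c\zeta/\sqrt\gamma$ for an absolute constant $c$, every randomized algorithm needs $(2+\zeta/\delta)^{\Omega(1/\gamma)}$ queries in the worst case, even when it knows the hypergraph. We also show that $\zeta^{O(1/\gamma)}$ queries always suffice. For fixed $\zeta$, the cost therefore jumps from $O(1/\gamma)$ to $2^{\Theta(1/\gamma)}$ across a constant-factor window of $\delta$.

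With $\delta=1$ and with $\zeta$ and $1/\gamma$ polylogarithmic in $\mathrm{vol}(R)$, one score can require $\mathrm{vol}(R)^{1-\varepsilon}$ queries. This is nearly the cost of running the existing solver in full. A $2^{\Omega(1/\gamma)}$ lower bound also holds for quadratic hypergraph PageRank.

## 1 Introduction

There are two ways to use a diffusion on partially labeled data. We can compute the whole score vector and extract a cluster, or we can ask for the score of one node. On graphs both are cheap. The push method [3] computes the vector in time proportional to the volume of the seed set. A single score is the probability that a short random walk stops at a seed, so a few walks estimate it, whatever that volume is [8].

Liu et al. [11] extended the first use to hypergraphs. They replace each hyperedge by a directed gadget that models the penalty $\min\{|A|,|e\setminus A|,\delta\}$, and they square the resulting cut objective. Their push method for this *local hypergraph quadratic diffusion* (LHQD) takes time proportional to $\mathrm{vol}(R)$ and polynomial in the other parameters. *We study whether the factor $\mathrm{vol}(R)$ can be removed when only one score is wanted.*

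It can be removed, but in general only at a cost exponential in $1/\gamma$. For constant additive accuracy and small $\gamma$, the worst-case number of queries is as follows.

| Setting | Lower bound | Upper bound |
|---|---|---|
| graphs ($\zeta=2$) | | $O(1/\gamma)$ |
| $\delta\ge10\zeta/\sqrt\gamma$ | | $O(1/\gamma)$ |
| $\zeta\ge3$ and $1\le\delta\le c\zeta/\sqrt\gamma$ | $(2+\zeta/\delta)^{\Omega(1/\gamma)}$ | $\zeta^{O(1/\gamma)}$ |

In the last row, the exponents match up to a constant factor when $\zeta$ is fixed or $\delta\le\zeta^{1-\Omega(1)}$. For small $\gamma$, that row contains the entire range $1\le\delta\le\zeta/2$ that Liu et al. suggest exploring. In the second row, LHQD is cheap because it is close to a linear diffusion.

**Summary of additional contributions.** We show that one score can require $\mathrm{vol}(R)^{1-\varepsilon}$ queries on instances where push runs in $\mathrm{vol}(R)\,\mathrm{polylog}(\mathrm{vol}(R))$ time (§3.4). We bound the entrywise distance from LHQD to star-expansion PageRank by $3\zeta/(2\delta\sqrt\gamma)$ (§4). We also transfer the exponential lower bound to the hypergraph PageRank of [10, 14] (§6).

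**A motivating example with triples.** On a hyperedge of size three, every $\delta\ge1$ gives the same cut function. The diffusions still differ. Suppose two of the nodes have scores $0$ and $1$. The star expansion pulls the third node toward $1/2$. The squared gadget leaves it alone anywhere in an interval of length $1/(2\delta+1)$ around $1/2$.

We call this interval the *dead zone*. A node at one end of it averages its two neighbors with a bias of order $1/\delta$. Over $1/\gamma$ steps, such biases can decide a majority vote as long as $\delta\lesssim1/\sqrt\gamma$. Our construction lets an exponentially small fraction of the seeds choose the direction of the bias.

## 2 Notation and Preliminaries

Let $\mathcal H=(V,\mathcal E)$ be an unweighted hypergraph with no isolated nodes and hyperedge sizes between $2$ and $\zeta$. Write $\omega=\min\{1,\delta\}$. The degree $d_v$ is $\omega$ times the number of hyperedges containing $v$, and $\mathrm{vol}(S)=\sum_{v\in S}d_v$. The main results assume $\delta\ge1$, so that $\omega=1$. We allow $0<\delta<1$ in §3.1–3.3 for use in §6.

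**Local hypergraph quadratic diffusions.** Let $r$ be the indicator vector of the seed set $R$. The LHQD vector $x=x(R)$ is the unique minimizer of

$$\frac12\sum_{e\in\mathcal E}Q_e(x)+\frac\gamma2\sum_{v\in V}d_v(x_v-r_v)^2,\tag{1}$$

where

$$Q_e(x)=\min_{a,b}\ \sum_{v\in e}\big[(x_v-a)_+^2+(b-x_v)_+^2\big]+\delta(a-b)_+^2 .$$

This is the objective of [11] with the auxiliary nodes minimized out and the sparsity parameter $\kappa$ set to zero. We treat $\kappa>0$ after Lemma 3.4. Complementing $R$ replaces $x$ by $1-x$, because $Q_e(1-x)=Q_e(x)$.

**Queries.** An algorithm is given a node $o$, the parameters, $|R|$, and $\mathrm{vol}(R)$. It can make three kinds of queries.

- A *label query* returns $r_v$ for a chosen node $v$.
- A *seed query* returns a uniformly random element of $R$.
- A *structure query* returns a degree, a hyperedge size, the $i$th hyperedge of a node, or the $i$th node of a hyperedge.

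To *evaluate* $x_o$ is to estimate it within $1/3$ with probability at least $2/3$. Let $q(\zeta,\delta,\gamma)$ be the least worst-case number of queries that suffices on all inputs. Our lower bounds count only label and seed queries, so they hold when the hypergraph is known.

## 3 Method

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C,\gamma_0>0$ such that, for all $\zeta\ge3$, $\delta\ge1$, and $0<\gamma\le\gamma_0$:*

1. *If $\delta\ge10\zeta/\sqrt\gamma$, then $q(\zeta,\delta,\gamma)\le C/\gamma$, and $O(1)$ of the queries are label queries.*
2. *If $\delta\le c\zeta/\sqrt\gamma$, then $q(\zeta,\delta,\gamma)\ge(2+\zeta/\delta)^{c/\gamma}$.*
3. *In all cases, $q(\zeta,\delta,\gamma)\le\zeta^{C/\gamma}$.*

This section proves part 2, and §4 proves parts 1 and 3. We never solve (1) on the hard instances. We bound its solution with explicit test vectors.

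### 3.1 Dead zones and comparison

**Lemma 3.2.** *For $u\in\mathbb R^e$, exactly one pair $b\le a$ satisfies*

$$\sum_{v\in e}(u_v-a)_+=\delta(a-b)=\sum_{v\in e}(b-u_v)_+ .\tag{2}$$

*This pair attains $Q_e(u)$ and lies in $[\min u,\max u]$. Both $a$ and $b$ are nondecreasing in each coordinate of $u$.*

*Proof.* A minimizing pair exists and satisfies (2) with $(a-b)_+$ in the middle. If $a<b$, both sums vanish, which gives $u_v\le a<b\le u_v$. Hence $b\le a$.

Let $F$ be the common value in (2). If $F=0$, then $u$ is constant and equal to $a=b$. Otherwise some entry exceeds $a$ and some entry is below $b$. This gives the stated range.

Now let $u\le u'$, with solutions $(a,b,F)$ and $(a',b',F')$. Suppose that $\max\{a-a',b-b'\}>0$.

- If $a-a'$ attains the maximum, the middle term of (2) gives $F\ge F'$. The left term gives $F\le F'$, strictly unless $F=0$.
- If $b-b'$ attains the maximum, the middle term gives $F'\ge F$. The right term gives $F'\le F$, strictly unless $F'=0$.

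In both cases $F=F'=0$. Then $u$ and $u'$ are constant with $u>u'$, a contradiction. Taking $u=u'$ gives uniqueness. ∎

The interval $[b,a]$ is the *dead zone* of $e$. Let $m_{e,v}(u)$ be its closest point to $u_v$. The *force* of $e$ on $v$ is

$$g_{e,v}(u)=m_{e,v}(u)-u_v=-\tfrac12\,\partial Q_e/\partial u_v .$$

The map $m_{e,v}$ is monotone and commutes with adding a constant, so it is $1$-Lipschitz in the maximum norm. In particular, $g_{e,v}$ is nonincreasing in $u_v$. Lemma 3.2 and $|g_{e,v}|\le\delta(a-b)$ give

$$|g_{e,v}(u)|\le\omega\,\big(\max_e u-\min_e u\big).\tag{3}$$

We need three facts about forces. Put $\eta=1/(2\delta+1)$.

**Lemma 3.3.** *In (b) and (c), let $[b_0,a_0]$ be the dead zone computed from $e\setminus\{v\}$ alone.*

*(a) Suppose a hyperedge consists of $k$ nodes of value $h$ and $k'$ nodes of value $l\le h$. Then $a=h-F/k$ and $b=l+F/k'$, where $F=(h-l)/(1/k+1/\delta+1/k')$.*

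*(b) If $u_v\le a_0$, then $g_{e,v}(u)\ge0$.*

*(c) If $e\setminus\{v\}$ consists of two nodes with values $\mu\pm s$, where $s\ge0$, then $[b_0,a_0]=[\mu-\eta s,\mu+\eta s]$. If also $u_v\le b_0$, then $g_{e,v}(u)\ge\frac\omega3(b_0-u_v)$.*

*Proof.* Part (a) follows by substitution in (2). If $u_v\in[b_0,a_0]$, the pair $(a_0,b_0)$ also solves (2) for $e$, so the force is zero. Lowering $u_v$ cannot decrease the force, which proves (b).

For (c), write $h=\mu+s$ and $l=\mu-s$. Part (a) gives the dead zone. With $F_0=b_0-l$, it also gives $h-b_0=(1+1/\delta)F_0$.

Let $(a,b,F)$ solve (2) for $e$, and put $f=(b-u_v)_+$. Monotonicity gives $b\le b_0$, so $F\le f+F_0$. Also,

$$h-b\le(h-a)_++(a-b)\le(1+1/\delta)F.$$

It follows that $b_0-b\le(1+1/\delta)f$, and so $b_0-u_v\le(2+1/\delta)f$. The force equals $f$, and $1/(2+1/\delta)\ge\omega/3$. ∎

Define the *net force*

$$g_v(u)=\sum_{e\ni v}g_{e,v}(u)+\gamma d_v(r_v-u_v).$$

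This is the negative gradient of (1), so $g(x)=0$. We call its last term the *label term*.

**Lemma 3.4.** *The solution satisfies $0\le x\le1$. Let $\varepsilon\ge0$.*

*(a) If $g_v(u)\ge-\varepsilon\gamma d_v$ at every node with $u_v>0$, then $x\ge u-\varepsilon$.*

*(b) If $g_v(u)\le\varepsilon\gamma d_v$ at every node, then $x\le u+\varepsilon$.*

*Proof.* Suppose $u-x$ attains its maximum $\Delta$ at $v$. Then $u\le x+\Delta$ with equality at $v$, so $g_{e,v}(u)\le g_{e,v}(x)$ for every $e\ni v$. Hence $g_v(u)\le-\gamma d_v\Delta$. The same argument at a minimum of $u-x$ proves (b).

Taking $u=0$ in the first argument gives $x\ge0$, and taking $u=1$ in (b) gives $x\le1$. For (a), if $\Delta>\varepsilon$, then $u_v>x_v\ge0$. The hypothesis therefore applies at $v$ and is contradicted. ∎

**Positive $\kappa$.** The residual in [11] is $g_v/\gamma$. Both the $\kappa$-regularized solution and the output of their push method have residuals in $[0,\kappa d_v]$. By Lemma 3.4, both lie between $x-\kappa$ and $x$. Our lower bounds therefore also apply to estimating an entry of either vector within $1/5$ when $\kappa\le1/10$.

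### 3.2 Hiding a change in the seeds

The next lemma is the standard argument behind randomized certificate lower bounds [1], with padding to handle seed queries.

**Lemma 3.5.** *Fix $\mathcal H$, a node $o$, and a set $R^0$. Let $R^+$ and $R^-$ be random sets that always satisfy $x_o(R^+)\ge0.9$ and $x_o(R^-)\le0.1$. Suppose each node lies in $R^+\triangle R^0$ with probability at most $\beta$, and likewise for $R^-\triangle R^0$.*

*Then evaluating $x_o$ on two disjoint copies of $\mathcal H$ takes at least $1/(6\beta)$ label and seed queries. The seed volume in all of these instances is $\mathrm{vol}(V)$.*

*Proof.* Give the second copy the complementary labels. This does not change $x_o$, and the padded seed set always has size $|V|$ and volume $\mathrm{vol}(V)$.

Run an algorithm with at most $q$ queries on $R^0$ and on $R^+$. Use the same coins, and couple each seed query maximally. The run on $R^0$ is independent of $R^+$. Each of its label queries has a different answer under $R^+$ with probability at most $\beta$. Each seed query has a different answer with probability at most $\mathbb E|R^+\triangle R^0|/|V|\le\beta$.

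The two output distributions are thus within $q\beta$ in total variation, and the same holds for $R^-$. The output must exceed $1/2$ with probability at least $2/3$ on $R^+$ and at most $1/3$ on $R^-$. Hence $2q\beta\ge1/3$. ∎

### 3.3 An exponential lower bound for triples

**Theorem 3.6.** *Let $\delta>0$ and $L=\lfloor1/(750\gamma)\rfloor-1$, and suppose that $\eta^2L\ge2000$. There is a $3$-uniform hypergraph of maximum degree $O(1+\delta)$ on which evaluating one entry of LHQD takes at least $e^{L/32}/6$ queries.*

**The hypergraph.** Fix an integer $K\ge18/\eta$, and put $\ell=\lceil\log_2(100/\gamma)\rceil$. Grow a tree from the root $o$. Each node of depth less than $L+\ell$ has $8K$ *child hyperedges*, with $K$ of each of eight colors. A child hyperedge consists of that node and two new children, which have signs $+1$ and $-1$. The first $L$ steps toward a node of depth at least $L$ determine a sequence of colors and a sequence of signs.

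**The seeds.** Choose a uniformly random *key* $\pi\in[8]^L$. A step into depth $t\le L$ is *matched* if its color is $\pi_t$. Among the nodes of depth at least $L$, let

- $R^0$ contain those whose first $L$ signs have a positive sum, and
- $X_\pi$ contain those with at least $L/4$ matched steps.

Set $R^+=R^0\cup X_\pi$ and $R^-=R^0\setminus X_\pi$.

**Lemma 3.7.** *Under the hypotheses of Theorem 3.6, for every key, every seed set containing $R^+$ gives $x_o\ge0.9$.*

The proof is in Appendix A. Informally, matched hyperedges hold a node up, at the price of a bias toward the sign $-1$. The node sits at the upper end of every other dead zone, which gives a bias toward $+1$. A path with few matches therefore tends to reach $R^0$, while a path with many matches reaches $X_\pi$.

*Proof of Theorem 3.6.* Take $K=\lceil18/\eta\rceil$. Lemma 3.7 gives $x_o(R^+)\ge0.9$. Exchanging the two signs throughout the tree is an automorphism that fixes $X_\pi$. Under it, the complement of $R^-$ maps to a superset of $R^+$. Thus $1-x_o(R^-)\ge0.9$.

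For a fixed node of depth at least $L$, the number of matches is binomial with parameters $L$ and $1/8$. By Hoeffding's inequality, it lies in $X_\pi$ with probability at most $e^{-L/32}$. Lemma 3.5 completes the proof. ∎

The parameter $\delta$ determines whether this construction works, but it does not affect the exponent. This is the source of the jump in Theorem 3.1.

### 3.4 Large hyperedges and the seed volume

In a large hyperedge, a small hidden group of nodes can set the upper end of the dead zone. This increases the base of the exponential.

**Theorem 3.8.** *Let $\delta\ge1$ and $\gamma\le1/50$, and let $M,B\ge2$ be integers. Put $k=\lceil M\delta\rceil$, $K=\lceil400/\gamma\rceil$, and $L=\lfloor1/(50\gamma)\rfloor$. There are instances with hyperedge size at most $kB+1$ and $\mathrm{vol}(R)=\Theta(K(KkB)^L)$ on which evaluating one entry takes at least*

$$\tfrac16\,2^{-L}B^{(1-3/M)L-5}$$

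*queries.*

The proof is in Appendix B.

**Corollary 3.9.** *Fix $\varepsilon\in(0,1)$ and let $\delta=1$. For arbitrarily large $N$, there are instances with $\mathrm{vol}(R)=N$, $1/\gamma=O(\log N)$, and $\zeta=(\log N)^{O(1/\varepsilon)}$ on which evaluating one entry takes at least $N^{1-\varepsilon}$ queries.*

*Proof.* Take $M=\lceil5/\varepsilon\rceil$ and $B=K^M$, and let $\gamma\to0$. Then $\log N=(1+o(1))(M+1)L\log K$. The logarithm of the lower bound is $(1-o(1))(M-3)L\log K$, and $(M-3)/(M+1)>1-\varepsilon$. Finally, $K=O(1/\gamma)=O(L)=O(\log N)$. ∎

By the runtime theorem in [11, §3.3], the degrees of the nodes updated by push sum to at most

$$\frac{(\gamma\kappa+\delta)\,\mathrm{vol}(R)}{\gamma\kappa(1-\rho)},$$

where $\rho\in(0,1)$ is its accuracy parameter. The work per unit of degree is $O(\zeta)$ up to a logarithmic factor. For constant $\kappa$ and $\rho$, push thus computes the entire vector on the instances above in $N\,\mathrm{polylog}\,N$ time. Its exponent in $\mathrm{vol}(R)$ cannot be lowered while keeping polynomial dependence on $\zeta$ and $1/\gamma$, even if we ask for only one entry.

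*Proof of Theorem 3.1, part 2.* Put $k=\min\{\lfloor\zeta/3\rfloor,\lfloor\delta\rfloor\}$ and $\delta'=\delta/k$. Then $1\le\delta'\le\max\{2,6\delta/\zeta\}$. For small enough $c$ and $\gamma_0$, the hypothesis of Theorem 3.6 holds for $\delta'$.

In that construction, replace every node by $k$ twins with the same label and the same hyperedges. The hyperedges now have size $3k\le\zeta$. By (2), the solution with threshold $\delta$ gives each twin its original value with threshold $\delta'$. Lemma 3.5 applies with the same $\beta$, so $q\ge2^{\Omega(1/\gamma)}$. This proves the claim when $\zeta/\delta<2000$.

Otherwise, use Theorem 3.8 with $M=6$ and $B=\lfloor(\zeta-1)/\lceil6\delta\rceil\rfloor$. Then $B\ge\max\{256,\sqrt{\zeta/\delta}\}$. Once $L\ge40$, the lower bound is at least $B^{L/4}/6$, which is $(2+\zeta/\delta)^{\Omega(1/\gamma)}$. ∎

## 4 Upper bounds

Throughout this section $\delta\ge1$. The equation $g(x)=0$ then reads $x=Tx$, where

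$$(Tu)_v=\frac{\gamma r_v+\mathbb E_{e\ni v}\,m_{e,v}(u)}{1+\gamma}\tag{4}$$

and $e$ is uniform among the hyperedges containing $v$. The map $T$ contracts the maximum norm by a factor $1/(1+\gamma)$. When $\zeta=2$, Lemma 3.3(a) shows that each $m_{e,v}$ is a fixed convex combination. In that case $x$ is a PageRank vector.

Let $P$ be the random walk that chooses a uniform incident hyperedge and then a uniform node in it. Star-expansion PageRank is the vector $z$ with $(1+\gamma)z=\gamma r+Pz$.

**Theorem 4.1.** *For every hypergraph and seed set, $\|x-z\|_\infty\le\dfrac{3\zeta}{2\delta\sqrt\gamma}$.*

The proof is in Appendix C. The value $z_o$ is the expected label at the end of a walk from $o$ that stops with probability $\gamma/(1+\gamma)$ before each step.

If $\delta\ge10\zeta/\sqrt\gamma$, then $|x_o-z_o|\le0.15$. A constant number of walks estimates $z_o$ within $0.15$ with probability $0.9$. By Markov's inequality, we can abort after $O(1/\gamma)$ steps in total and lose at most another $0.1$ in probability. This proves part 1 of Theorem 3.1.

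**Theorem 4.2.** *For $\gamma\le1$ and $\varepsilon\le1/2$, any entry of $x$ can be estimated within $\varepsilon$, with probability at least $2/3$, using $\zeta^{O(\log(1/\varepsilon)/\gamma)}$ queries. The bound does not depend on the degrees or on $R$.*

The proof is in Appendix D, and it gives part 3 of Theorem 3.1. Exploring a ball around $o$ would introduce a dependence on the degrees. Sampling $\mathrm{poly}(1/\gamma)$ hyperedges at every node would add a factor $\log(1/\gamma)$ to the exponent when $\zeta$ is fixed. Multilevel sampling avoids both losses.

## 5 Directly related work

We know of no earlier query lower bound for a single entry of a nonlinear hypergraph diffusion. The closest result is that of Andoni, Krauthgamer, and Pogrow [4]. They estimate one coordinate of a sparse, well-conditioned, symmetric diagonally dominant system in polylogarithmic time, and they prove a polynomial lower bound for general positive semidefinite systems. Our problem obeys a maximum principle, as graph Laplacian systems do, and its hardness comes from nonlinearity. Recent query bounds for single PageRank entries [5, 6] concern linear diffusions on graphs.

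For nonlinear hypergraph PageRank, Ameranis et al. [2] and Yoshida [15] give fast algorithms that process the whole hypergraph. Ameranis et al. also remark that the nonlinear heat flow cannot be related to the marginals of a Markov chain. Theorem 3.6 gives a quantitative counterpart for LHQD that covers every sampling scheme.

Several of our ideas have familiar sources. Kearns, Mansour, and Ng [9] give upper and lower bounds exponential in the horizon for estimating near-optimal actions in a Markov decision process, using sparse sampling and a hidden leaf. There the controller chooses its successor outright, while the gadget for a triple supplies only a bias of order $1/\delta$. The accumulation of small adversarial biases is the theme of Santha and Vazirani [13]. Reading a nonlinear averaging equation as a game follows the tug-of-war viewpoint [12]. Appendix D applies Giles's multilevel Monte Carlo method [7] recursively, as is common for nested expectations.

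## 6 Generalization to quadratic hypergraph PageRank

The quadratic hypergraph PageRank (QHPR) of [10, 14], normalized to take values in $[0,1]$, minimizes

$$\frac12\sum_{e}\big(\max_e x-\min_e x\big)^2+\frac\gamma2\sum_v\deg(v)(x_v-r_v)^2,\tag{5}$$

where $\deg(v)$ counts the hyperedges containing $v$.

**Corollary 6.1.** *For all sufficiently small $\gamma$, evaluating one entry of the minimizer of (5) takes $2^{\Omega(1/\gamma)}$ queries on $3$-uniform hypergraphs of maximum degree $433$.*

*Proof.* Use the construction in §3.3 with $K=54$. Once $L\ge18000$, the same hypergraph and seed sets work for every $\delta\in(0,1]$.

Write $\Delta_e=\max_e x-\min_e x$. Choosing $a=\max_e x$ and $b=\min_e x$ gives $Q_e\le\delta\Delta_e^2$. Keeping only the terms for the two extreme nodes and the pair $(a,b)$, Cauchy–Schwarz gives $Q_e\ge\delta\Delta_e^2/(1+2\delta)$.

Thus (1), divided by $\delta$, converges uniformly on $[0,1]^V$ to (5) as $\delta\to0$. Both objectives have their minimizers in $[0,1]^V$, and strong convexity implies that the minimizers converge. The bounds $x_o(R^+)\ge0.9$ and $x_o(R^-)\le0.1$ pass to the limit, and the proof of Lemma 3.5 applies unchanged. ∎

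## 7 Discussion

The threshold $\delta\approx\zeta/\sqrt\gamma$ also marks where LHQD stops resembling a linear diffusion. Above it, Theorem 4.1 applies. Below it, take the hard instance from §3.3 and any fixed weighted average of the labels. Its expectations under $R^+$ and $R^-$ differ by at most $2e^{-L/32}$. It must therefore miss $x_o$ by at least $0.4-e^{-L/32}$ on some seed set. For triples, this change occurs while the cut function stays the same.

These results are asymptotic and worst-case. We have not optimized the constants, and the lower bounds say nothing at the value $\gamma=0.1$ used in the experiments of [11]. They also use large seed sets, as they must, since push is fast on small ones.

Three questions remain. When $\zeta$ grows and $\delta=\zeta^{1-o(1)}$, our exponents differ by a factor of up to $\log\zeta$. We have not proved a matching degree-independent upper bound for QHPR. Finally, we have not treated the $p$-norm diffusions of [11].

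## A Proof of Lemma 3.7

Put $\sigma=\eta/72$ and $\xi=30\gamma$. Assign a *deficit* $D_v$ to each node of depth at most $L$, starting from $D_o=1/25$. A step with sign $s$ multiplies the deficit by $1+w$, where

$$w=\begin{cases}-s\sigma-2\eta\sigma&\text{if the step is matched,}\\ -s\sigma+\eta\sigma&\text{otherwise.}\end{cases}$$

Note that $|w|\le3\sigma\le1/24$. For a node at depth $t\le L$, set

$$u_v=1-D_v-\xi(L+1-t).$$

Now let $v$ have depth $L$. If $u_v\le0$, give all its descendants the value $u_v$. Otherwise, give its descendants at depth $L+i$ the value $1-2^{-i}(D_v+\xi)$. We verify Lemma 3.4(a) with $\varepsilon=0.01$.

**Positive nodes of depth at least $L$ are seeds.** Let $v\notin R^+$ have depth $L$. Its signs have a nonpositive sum, and it has fewer than $L/4$ matches. Along its path,

$$\sum w\ge\tfrac{3L}4\eta\sigma-\tfrac L4\cdot2\eta\sigma=\tfrac14\eta\sigma L,\qquad \sum w^2\le9\sigma^2L=\tfrac18\eta\sigma L .$$

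Since $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$,

$$\ln(D_v/D_o)\ge\eta^2L/576\ge2000/576>\ln25 .$$

Thus $D_v>1$, and $u\le0$ at $v$ and all its descendants.

**The parent hyperedge.** Let $v$ have depth between $1$ and $L$. Its parent has deficit at most $2D_v$. The values on the hyperedge joining them therefore span at most $\xi+6\sigma D_v$. By (3), this hyperedge exerts a force of at least $-\omega(\xi+6\sigma D_v)$ on $v$.

**Nodes of depth less than $L$.** Write $D=D_v$. In an unmatched child hyperedge, the children have values

$$u_v+\xi-\eta\sigma D\pm\sigma D.$$

The upper end of their dead zone is $u_v+\xi$. By Lemma 3.3(b), the force on $v$ is nonnegative.

In each of the $K$ matched child hyperedges, the children have values

$$u_v+\xi+2\eta\sigma D\pm\sigma D.$$

The lower end of their dead zone is $u_v+\xi+\eta\sigma D$. By Lemma 3.3(c), the force is at least $\frac\omega3(\xi+\eta\sigma D)$.

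Since $u_v\le1$, the label term is at least $-\gamma\omega(8K+1)$ whatever the label is. Summing gives

$$\frac{g_v(u)}{\omega}\ge\Big(\frac{K\eta}3-6\Big)\sigma D+\big[(10K-30)-(8K+1)\big]\gamma\ge0,$$

because $K\eta\ge18$ and $K\ge18$.

**Positive nodes of depth at least $L$.** Write $E=1-u_v$. The label term is nonnegative because $v$ is a seed. The values on the parent hyperedge span at most $E$. At depth $L$ this follows from $\xi+6\sigma D_v\le\xi+D_v=E$, and at greater depths it holds by construction. The parent hyperedge thus contributes at least $-\omega E$.

If $v$ is not a leaf, both children in each of its $8K$ child hyperedges have value $u_v+E/2$. Each such hyperedge contributes at least $\omega E/6$, so $g_v(u)\ge0$. If $v$ is a leaf, then $E\le2^{-\ell}\le\gamma/100$ and $d_v=\omega$. Hence $g_v(u)\ge-0.01\gamma d_v$.

Lemma 3.4(a) now gives

$$x_o\ge1-\tfrac1{25}-30\gamma(L+1)-0.01\ge0.91.\qquad∎$$

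## B Proof of Theorem 3.8

Grow a tree from $o$. Each node of depth less than $L$ has $K$ child hyperedges. Each of these contains the node and $kB$ new children, with $k$ of each of $B$ colors. Join every node of depth $L$ to $K$ new *pendant* nodes by edges of size two. The total volume is $\Theta(K(KkB)^L)$. Let $R^0=R^-$ consist of all nodes of depth less than $L$.

**The low instance.** Set $u_v=4\gamma(L-t)$ at depth $t\le L$, and set $u=0$ on the pendant nodes.

At depth less than $L$, Lemma 3.3(a) shows that each child hyperedge exerts the force

$$-\frac{4\gamma}{1+1/\delta+1/(kB)}\le-\frac{4\gamma}3 .$$

The parent hyperedge contributes at most $4\gamma$, and the label term is at most $\gamma(K+1)$. Hence $g_v(u)\le\gamma(5-K/3)\le0$.

At depth $L$, we have $g_v(u)\le4\gamma\le0.01\gamma d_v$. At pendant nodes, $g_v(u)=0$. Lemma 3.4(b) gives $x_o(R^-)\le4\gamma L+0.01\le0.09$.

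**The high instance.** Choose a uniform key $\pi\in[B]^L$. A step into depth $t$ is matched if the child has color $\pi_t$. Start from $D_o=1/25$. Multiply the deficit by $1-1/M$ on a matched step and by $2$ on any other step. Pendant nodes inherit their neighbor's deficit. Put $u=1-D$ and $R^+=R^0\cup\{v:D_v<1\}$.

Consider a child hyperedge of a node $v$ with deficit $D$. It has $k$ children of value $h=u_v+D/M$, and the others have value $l=u_v-D$. By Lemma 3.3(a) and $k\ge M\delta$, the children's dead zone has upper end

$$a_0\ge h-\frac{\delta}{k+\delta}(h-l)\ge h-\frac{D(1+1/M)}{M+1}=u_v .$$

Every child hyperedge therefore exerts a nonnegative force on $v$. Pendant edges exert no force.

Suppose $u_v>0$. Then $v$ is a seed, so its label term is nonnegative. If $v$ is the root or a pendant node, this already gives $g_v(u)\ge0$. Otherwise its parent has deficit at most $2D_v<2$, so the parent hyperedge spans at most $4$. Thus $g_v(u)\ge-4\ge-0.01\gamma d_v$, since $d_v\ge K\ge400/\gamma$. Lemma 3.4(a) gives $x_o(R^+)\ge0.95$.

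**Few labels change.** A node of depth $L$ with $J$ unmatched steps has deficit $\frac1{25}2^J(1-1/M)^{L-J}$. If this is less than $1$, then

$$J<\log_225+L\log_2\frac{M}{M-1}\le5+\frac{3L}M .$$

A union bound over the set of matched steps shows that the node lies in $R^+$ with probability at most $\beta=2^LB^{5-(1-3/M)L}$. The same holds for its pendant nodes. Apply Lemma 3.5. ∎

## C Proof of Theorem 4.1

Let $\mu_e$ and $s_e^2$ be the mean and variance of $x$ on $e$. By (2), the forces of a hyperedge sum to zero. Hence $\mu_e$ is also the mean of the values $m_{e,v}(x)$, and so it lies in the dead zone $[b,a]$. It follows that

$$|m_{e,v}(x)-\mu_e|\le a-b\le\frac1\delta\sum_{v'\in e}(x_{v'}-\mu_e)_+\le\frac{\zeta s_e}{2\delta}.$$

Put $N_v=\mathbb E_{e\ni v}[m_{e,v}(x)-\mu_e]$ and $W_v=\mathbb E_{e\ni v}\,s_e^2$. Below, operations on vectors are entrywise. We have

$$(1+\gamma)x=\gamma r+Px+N,\qquad |N|\le\frac{\zeta}{2\delta}\sqrt W .$$

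Let $G=((1+\gamma)I-P)^{-1}$. The matrix $\gamma G$ is stochastic, and $x-z=GN$.

We next bound the accumulated variance $GW$. Convexity gives

$$P(x^2)\ge(Px)^2+W\ge x^2+2x(Px-x)+W .$$

Substituting $Px-x=\gamma(x-r)-N$ and using $0\le x\le1$,

$$(1+\gamma)x^2-P(x^2)\le\gamma(2xr-x^2)+2xN-W\le\gamma+2|N|-W .$$

Applying $G$ gives $0\le x^2\le1+2G|N|-GW$.

Fix a node $v$, and write $Y=(G|N|)_v$ and $\tau=\zeta/(2\delta\sqrt\gamma)$. Jensen's inequality for the stochastic matrix $\gamma G$ gives

$$Y^2\le\tau^2(GW)_v\le\tau^2(1+2Y).$$

If $\tau\le1$, then $Y\le\tau^2+\tau\sqrt{1+\tau^2}\le3\tau$. If $\tau>1$, the theorem follows from $x,z\in[0,1]^V$. ∎

## D Proof of Theorem 4.2

Let $x^{(h)}=T^h0$, with $T$ as in (4). Then $x^{(h)}\in[0,1]^V$ and $\|x-x^{(h)}\|_\infty\le(1+\gamma)^{-h}$.

Call a vector *$A$-cheap* if, for every $\theta\in(0,1]$, each entry can be estimated with root mean square error at most $\theta$ using at most $A\theta^{-3}$ queries. The zero vector is $1$-cheap. We show that if $x^{(h)}$ is $A$-cheap with $A\ge1$, then $x^{(h+1)}$ is $O(\zeta^{5/2}A)$-cheap.

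Fix $v$ and $e\ni v$. For $j\ge1$, estimate $x^{(h)}$ at each node of $e$ with root mean square error $2^{-j}/\sqrt\zeta$. Let $Y_j$ be $m_{e,v}$ evaluated at these estimates. Since $m_{e,v}$ is $1$-Lipschitz in the maximum norm, $Y_j$ estimates $m_{e,v}(x^{(h)})$ with root mean square error at most $2^{-j}$. It costs $O(\zeta^{5/2}A\,8^j)$ queries. The choice $Y_0=0$ satisfies the same error bound for $j=0$.

Given $\theta$, put $J=\lceil\log_2(2/\theta)\rceil$. For each $1\le j\le J$, average

$$n_j=\big\lceil32\cdot2^{5(J-j)/2}\big\rceil$$

independent samples of $Y_j-Y_{j-1}$. Each sample draws a fresh uniform $e\ni v$ and uses it for both terms. Let $S$ be the sum of these $J$ averages.

The expectations telescope, so $S$ estimates $\mathbb E_{e\ni v}m_{e,v}(x^{(h)})$ with bias at most $2^{-J}$. Since $\mathbb E(Y_j-Y_{j-1})^2\le9\cdot4^{-j}$,

$$\operatorname{Var}S\le\sum_{j=1}^J\frac{9\cdot4^{-j}}{n_j}\le\frac9{32}\,4^{-J}\sum_{i\ge0}2^{-i/2}\le4^{-J}.$$

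Thus $(\gamma r_v+S)/(1+\gamma)$ estimates $x_v^{(h+1)}$ with root mean square error at most $\theta$. Its cost is

$$O(\zeta^{5/2}A)\sum_{j=1}^Jn_j8^j=O(\zeta^{5/2}A\,8^J)=O(\zeta^{5/2}A\,\theta^{-3}),$$

as claimed.

By induction, $x^{(h)}$ is $\zeta^{O(h)}$-cheap. Choose $h=O(\log(1/\varepsilon)/\gamma)$ with $(1+\gamma)^{-h}\le\varepsilon/2$, and take $\theta=\varepsilon/4$. By Markov's inequality for the squared error, the estimate is within $\varepsilon$ of $x_o$ with probability at least $3/4$. ∎
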